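# Landmark Hypothesis Reuse: Optimal Generalization with Nearly the Fewest Base Hypotheses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Related labels should be cheaper to learn together than separately. Huang, Yu and Zhou supported this view with a generalization bound for boosting with hypothesis reuse. Their bound decays as $m^{-1/2}$ in the sample size $m$ and grows with the number of labels $L$. Optimal single-label boosters avoid both drawbacks, but they must be trained on all $L$ labels. In this paper, we propose LAHR, a reuse approach that reaches hamming loss $O(\epsilon)$ from the optimal $O((d/\gamma^2+\ln(1/\delta))/\epsilon)$ examples. Here $d$ and $\gamma$ are the VC-dimension and the edge of the base hypotheses, and $\delta$ is the failure probability. If $k$ labels predict the others up to loss $\epsilon$, by arbitrary functions, and the sample is large enough to find them, then LAHR trains only $O(k\gamma^{-2}\ln^{1+\alpha}(1/\epsilon))$ base hypotheses, for any fixed $\alpha>0$. We prove that this count is optimal up to the logarithmic factor for *every* label distribution. In the worst case it is optimal up to $\ln^{\alpha}(1/\epsilon)$, and up to a constant when $\epsilon$ is small.

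**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label learning, boosting, hypothesis reuse, oracle complexity

## 1. INTRODUCTION

A single-label classifier answers one question about an object, while a multi-label classifier answers many. The answers are often redundant. For example, knowing whether a picture shows a *lake*, a *river* or the *sea* nearly settles whether it shows *water*.

The MAHR approach of Huang, Yu and Zhou [14] exploits such redundancy by letting the booster of each label reuse the hypotheses of the others. Its main guarantee [14, Theorem 3] has the form
$$err_{hl}\le\epsilon+\tilde O\Big(\sqrt{(D+\ln(1/\delta))/m}\Big),\qquad D=\tilde O\Big(\frac{d}{\epsilon'\gamma^2}\Big)+L,$$
with $O(L/(\epsilon'\gamma^2))$ base hypotheses, where $\epsilon'$ is an error level depending on the smallest correlation between two labels. Later work changed the baseline. Boosting each label optimally [12, 16, 17] gives loss $O((d/\gamma^2+\ln(1/\delta))/m)$ with no reuse, and this rate cannot be improved even when all labels coincide. What reuse can still reduce is the number of base hypotheses. The obvious method is to train $k$ *landmark* labels and compute the rest from them [3]. However, one wrong landmark may spoil most of the other labels, so the loss can grow by a factor of $k$.

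In this paper, we propose LAHR (LAndmark Hypothesis Reuse), which keeps the optimal rate and nearly all of the saving. The idea is to let a few more labels check the landmarks. The hypotheses trained so far vote on every label, and the vote may abstain. A further label is boosted only where an earlier vote abstained, which takes few rounds.

Our main result, Theorem 2, replaces the bound above by $O((d/\gamma^2+\ln(1/\delta))/m)$, and replaces $L$ in the number of base hypotheses by the number of landmarks. Theorem 3 shows that, for every label distribution, no booster can do much better. It also shows that a large pairwise correlation alone saves nothing.

Section 2 reviews earlier work. Section 3 describes and analyzes LAHR, Section 4 compares the guarantees, and Section 5 closes the paper.

## 2. RELATED WORK

Several approaches shrink the label space. Hsu et al. [13] used compressed sensing for sparse label vectors. The closest work is that of Balasubramanian and Lebanon [3], who introduced landmark labels with linear reconstruction and left nonlinear relationships for future work. Bi and Kwok [4] chose the labels by column subset selection. Correcting errors with redundant binary problems goes back to output codes [7], where the learner designs the problems. Here only the given labels can be trained. Bairaktari et al. [2] shared base hypotheses among tasks under a simultaneous weak learning assumption, which we do not need.

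For one label, Larsen and Ritzert [17] showed that the optimal loss is $\Theta((d/\gamma^2+\ln(1/\delta))/m)$ when $d=\Omega(\ln(1/\gamma))$. Bagging also attains it [16], and a majority of five AdaBoost runs attains it in expectation [12]. A single run loses a logarithm [11]. For simple base classes, fewer rounds [1] and fewer examples [6] can suffice.

We borrow several techniques. Our single-label subroutine is the majority of five from [12], and its analysis adapts the moment recursion of Rawal and Zhivotovskiy [20]. We use it only as a tool. Our vote is a weighted majority [18] that trades mistakes for abstentions, as in [21, 23]. Our lower bound uses random base hypotheses, as in [8, 15], and the comparison between noise and erasures from [19].

In contrast to these studies, we bound the number of base hypotheses from both sides for each label distribution, and we show that nonlinear reuse need not amplify errors.

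## 3. LAHR

Let $\mathcal D=\{(\boldsymbol x_i,Y_i)\}_{i=1}^m$ be drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}^L$, and let $\mu$ be the distribution of $Y$. We write $PF$ for the expectation of $F$, $\hat PF$ for a sample average, and $I(\cdot)$ for the indicator. Measurability is assumed throughout. For output hypotheses $H_l$, let $err_l=P(H_l(\boldsymbol x)\ne Y(l))$ and $err_{hl}=\frac1L\sum_l err_l$.

The base learner $\mathcal L$ receives a label and a weighting of training examples. It returns a $\pm1$-valued hypothesis from a class $\mathcal H$ of VC-dimension $d\ge1$, and keeps no state between calls. The *edge* of the hypothesis is $1/2$ minus its weighted error. We call $\mathcal L$ *$\gamma$-weak* if the edge is always at least $\gamma$. The total number of calls is denoted by $N$. LAHR aborts if it meets an edge below $\gamma$, which never happens for a $\gamma$-weak learner.

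Fix $\epsilon\in(0,1/2]$, $\delta\in(0,1)$ and an integer $J\ge1$. The letter $C$ denotes constants that depend only on $J$. We split $\mathcal D$ into $6J+12$ blocks of size $m_0=\lfloor m/(6J+12)\rfloor$, put $\delta_0=\delta/(2J+5)$, and assume
$$m_0\epsilon\ge d/\gamma^2+\ln(1/\delta_0).\tag{1}$$

### 3.1 The Algorithm

The subroutine BOOST$(l,U,p)$ learns label $l$ on a region $U\subseteq\mathcal X$, for $p\in(0,1/2]$. It uses five blocks. In each block it keeps the examples in $U$ and runs $T=\lceil\gamma^{-2}\ln(1/p)\rceil$ rounds. In round $t$ it obtains $h_t$ from weights proportional to $\exp(-2\gamma Y_i(l)\sum_{s<t}h_s(\boldsymbol x_i))$. The block yields $\varphi=\frac1T\sum_t h_t$, or $\varphi=0$ if no example was kept. The output is the majority of the five signs, with $sign(0)=1$.

A *reuse scheme* of size $k$ consists of a set $A$ of $k$ landmark labels and functions $R_l:\{\pm1\}^A\to\{\pm1\}$ for $l=1,\dots,L$. Let
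$$\tau_l=P(R_l(Y_A)\ne Y(l)),$$
where $Y_A$ is the restriction of $Y$ to $A$. The *loss* of the scheme is $\frac1L\sum_l\tau_l$.

Given a scheme, LAHR trains a hypothesis $g_l$ for each landmark and then runs phases $j=0,\dots,J$ with parameters
$$\omega=\ln(e\min\{k,1/\epsilon\}),\quad \omega_j=\omega^{1-j/J},\quad B_j=e^{2\omega_j},\quad n_j=\lceil k\omega/\omega_j\rceil,$$
$$p_0=\epsilon,\qquad p_{j+1}=\frac1{2B_j\omega_j},\qquad\theta=\max\Big\{\epsilon,\frac1{4kB_0}\Big\}.$$
Note that $\omega_j\ge1$ and $n_j\ge k$. Also $\ln(1/\theta)\le4\omega$, as one sees by treating $k\le1/\epsilon$ and $k>1/\epsilon$ separately.

Suppose phase $j$ has so far picked labels $l_1,\dots,l_{i-1}$, possibly with repetitions, with hypotheses $o_{l_1},\dots,o_{l_{i-1}}$. At an instance $\boldsymbol x$, each *candidate* $z\in\{\pm1\}^A$ receives the weight
$$\theta^{\,|\{l\in A\,:\,z(l)\ne g_l(\boldsymbol x)\}|}\cdot B_j^{-|\{s<i\,:\,R_{l_s}(z)\ne o_{l_s}(\boldsymbol x)\}|}.\tag{2}$$
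The *vote* $\pi^i_l(\boldsymbol x)$ is $\sigma\in\{\pm1\}$ if the candidates with $R_l(z)=-\sigma$ carry at most a $1/B_j$ fraction of the weight. If this holds for neither sign, the vote is $0$, an abstention. A predictor $F$ that may abstain is charged
$$\ell_p(F,l)=I(F_l(\boldsymbol x)=-Y(l))+p\,I(F_l(\boldsymbol x)=0).$$

**Algorithm 1** The LAHR algorithm

1. On the first block, select a scheme as in Section 3.2. If none is found, output $H_l=$ BOOST$(l,\mathcal X,\epsilon)$ for all $l$, using the next five blocks, and stop.
2. On the next five blocks, train $g_l=$ BOOST$(l,\mathcal X,\epsilon)$ for $l\in A$. Set $F^0\equiv0$.
3. **For** $j=0,\dots,J$:
   - (a) Take five unused blocks for BOOST and one for the averages $\hat P$.
   - (b) Set $\hat s(l)=\hat P\ell_{p_j}(F^j,l)+\hat P(R_l(Y_A)\ne Y(l))+\epsilon$ for all $l$.
   - (c) **For** $i=1,\dots,n_j$: let $l_i$ maximize $\hat P\ell_{p_{j+1}}(\pi^i,l)/\hat s(l)$, and let $r_i$ be the maximum. If $l=l_i$ is new in this phase, define $o_l$ to be $F^j_l$ where $F^j_l\neq0$, and BOOST$(l,\{F^j_l=0\},p_j)$ elsewhere.
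   - (d) Let $F^{j+1}$ be a vote $\pi^i$ with the smallest $r_i$.
4. **Output** $H_l=sign(F^{J+1}_l)$ for all $l$.

Later phases train more labels, but each needs fewer rounds, because the region of abstention shrinks.

### 3.2 Estimating Label Relationship

For each $k$, let $\Psi_k$ be a class of functions $\{\pm1\}^k\to\{\pm1\}$ of VC-dimension at most $v_k$. Signs of linear combinations, the form of reuse analyzed in [14], have $v_k\le k+1$. The class of all functions has $v_k=2^k$. We call a size $k\in\{1,\dots,L\}$ *affordable* if
$$m_0\epsilon\ge k\ln(ek)\ln(2L)+v_k\ln(2m_0).\tag{3}$$
Line 1 selects a scheme of the smallest affordable size that has all $R_l\in\Psi_k$ and empirical loss at most $3\epsilon$. This step makes no call to $\mathcal L$.

The *landmark number* $k_\Psi(\epsilon)$ is the smallest $k\ge1$ for which some scheme with all $R_l\in\Psi_k$ has loss at most $\epsilon$. When all functions are allowed, we write $k(\epsilon)$, and we let $\tau_k^*$ be the least loss of a scheme of size $k$. These quantities depend only on $\mu$.

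### 3.3 Convergence Analysis

We start from three standard facts.

**LEMMA 1.** [5, 22] *Let $\hat P$ be the average over $n$ independent examples.*

*(a) For a class $\mathcal H$ of VC-dimension $d\ge1$, fixed points $\boldsymbol x_i$, reals $a_i$ and uniform random signs $\sigma_i$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\sigma_ia_ih(\boldsymbol x_i)\Big|\le C\sqrt{d\textstyle\sum_ia_i^2}.$$

*(b) Let $Z=\sup_F|PF-\hat PF|$ over a class of $[0,1]$-valued functions with $PF^2\le\nu^2$. With probability at least $1-e^{-t}$, $Z\le2\mathbb EZ+C(\nu\sqrt{t/n}+t/n)$.*

*(c) Given $M$ functions with values in $[0,1]$, with probability at least $1-\delta'$ all satisfy $PF\le2\hat PF+C\ln(2M/\delta')/n$, and also the same inequality with $P$ and $\hat P$ exchanged. For a class of indicators, the first inequality holds with $M$ equal to the growth function on $2n$ points.*

From Lemma 1 we obtain a guarantee for the subroutine. We write $\|\cdot\|_q$ for the $L_q$ norm over the training data and the randomness of $\mathcal L$.

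**LEMMA 2.** *Fix $l$, $U$ and $p$. Let $\Delta$ be the probability that $\boldsymbol x\in U$ and the output of* BOOST$(l,U,p)$ *differs from $Y(l)$, with $\Delta=0$ if it aborts. For every integer $q\ge1$,*
$$\|\Delta\|_q\le C\Big(pP(U)+\frac{d/\gamma^2+q}{m_0}\Big).$$

PROOF. Consider one block, and suppose its run does not abort. By Hoeffding's lemma, each round multiplies the total weight by at most $e^{2\gamma^2-4\gamma^2}$. Hence $\exp(-2\gamma TY(l)\varphi)$ has average at most $e^{-2\gamma^2T}$ over the kept examples. At most a fraction $e^{-\gamma^2T}\le p$ of them therefore have $Y(l)\varphi\le\gamma/2$.

Let $\mathcal E=\{(\boldsymbol x,Y):\boldsymbol x\in U,\ Y(l)\varphi(\boldsymbol x)\le0\}$, with $\mathcal E=\emptyset$ if the run aborts. Let $G$ be any event of probability $b>0$ concerning this run. For an example $\xi$, put $u(\xi)=\Pr(\xi\in\mathcal E\mid G)$, and let $\nu^2=Pu^2$. With $\Gamma(t)=\min\{1,\max\{0,1-2t/\gamma\}\}$, define
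$$Z=\sup_{\varphi\in\mathrm{conv}(\mathcal H\cup\{0\})}\big|(P-\hat P)\big(u\,\Gamma(Y(l)\varphi)\big)\big|.$$
Since $u\le1$ and $u$ vanishes outside $U$,
$$\nu^2=\mathbb E\big[P(u\,I_{\mathcal E})\mid G\big]\le\mathbb E[Z\mid G]+p\,\mathbb E[\hat P(U)\mid G].$$

Symmetrization, the contraction principle and Lemma 1(a) give $\mathbb EZ\le C\nu\sqrt{d/(\gamma^2m_0)}$. Conditioning on $G$ multiplies the tail probability in Lemma 1(b) by at most $1/b$. Integrating the tail gives
$$\mathbb E[Z\mid G]\le C\nu\sqrt{\frac{d/\gamma^2+\ln(e/b)}{m_0}}+\frac{C\ln(e/b)}{m_0}.$$
Also $\mathbb Ee^{m_0\hat P(U)}\le e^{2m_0P(U)}$, so Jensen's inequality gives $\mathbb E[\hat P(U)\mid G]\le2P(U)+\ln(1/b)/m_0$. Solving for $\nu^2$ and using $\ln(1/b)\le qb^{-1/q}$, we get
$$Pu^2\le\eta\,b^{-1/q},\qquad\eta=C\Big(pP(U)+\frac{d/\gamma^2+q}{m_0}\Big).\tag{4}$$

Now let $u_i=\Pr(\xi_1,\dots,\xi_i\in\mathcal E)$ and $u_0=1$. Apply Eq. 4 with $G=\{\xi_1,\dots,\xi_{i-1}\in\mathcal E\}$. Since $u_i\le u_{i-1}$, for every $a\ge2$,
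$$\int u_i^a\,dP(\xi_i)\le\eta\,u_{i-1}^{\,a-1/q}.$$
This also holds when $u_{i-1}=0$. Using it $q$ times, starting from $a=3$, gives $\int u_q^3\,dP^q\le\eta^q$.

For three independent runs, this integral equals $\mathbb E[P(\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3)^q]$. The majority errs only where three of the five runs err. There are ten triples, so $\|\Delta\|_q\le10\eta$. □

The next lemma controls the vote at a single example. It requires nothing of the functions $R_l$.

**LEMMA 3.** *Fix a phase $j$, an example $(\boldsymbol x,Y)$ and any labels $l_1,\dots,l_n$, where $n=n_j$. Let $a$ be the fraction of landmarks with $g_l(\boldsymbol x)\ne Y(l)$. Then*
$$\sum_{i=1}^n\ell_{p_{j+1}}(\pi^i,l_i)\le n\epsilon+5na+\sum_{i=1}^n\Big[4I\big(o_{l_i}(\boldsymbol x)\ne Y(l_i)\big)+3I\big(R_{l_i}(Y_A)\ne Y(l_i)\big)\Big].$$

PROOF. Let $M$ count the steps with $\pi^i_{l_i}(\boldsymbol x)=-o_{l_i}(\boldsymbol x)$. Let $Q$ count those with $\pi^i_{l_i}(\boldsymbol x)=0$, and let $K$ count those with $R_{l_i}(Y_A)\ne o_{l_i}(\boldsymbol x)$.

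The total weight in Eq. 2 starts at $(1+\theta)^k\le e^{k\theta}$ and never increases. In a step counted by $M$, the candidates agreeing with $o_{l_i}$ hold at most $1/B_j$ of the weight. The total is then multiplied by at most $2/B_j\le e^{-\omega_j}$. In a step counted by $Q$, the disagreeing candidates hold more than $1/B_j$ of the weight. The total is then multiplied by at most $1-B_j^{-1}(1-B_j^{-1})\le e^{-1/(2B_j)}$.

The candidate $Y_A$ ends with weight $\theta^{ka}B_j^{-K}$. Taking logarithms,
$$\omega_jM+\frac Q{2B_j}\le k\theta+4\omega ka+2\omega_jK.\tag{5}$$
Dividing by $\omega_j\ge1$ gives $M+p_{j+1}Q\le k\theta+4na+2K$.

If $\theta=\epsilon$, then $k\theta\le n\epsilon$. Otherwise $k\theta=1/(4B_0)<1/(2B_j)$. In that case, either $ka+K=0$ and Eq. 5 forces $M=Q=0$, or $k\theta\le1\le ka+K\le na+K$. So in all cases
$$M+p_{j+1}Q\le n\epsilon+5na+3K.$$

Finally, the left side of the lemma is at most $M+p_{j+1}Q+\sum_iI(o_{l_i}\ne Y(l_i))$. The count $K$ is at most $\sum_i[I(o_{l_i}\ne Y(l_i))+I(R_{l_i}(Y_A)\ne Y(l_i))]$. Substituting these bounds proves the claim. □

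Lemmas 2 and 3 lead to Theorem 1, which says that reuse does not amplify errors on any label.

**THEOREM 1.** *Assume Eq. 1, and run lines 2–4 with a fixed scheme of affordable size $k$. Then*
$$N\le\frac{Ck}{\gamma^2}\Big(\ln\frac1\epsilon+\ln^{1+1/J}\big(e\min\{k,1/\epsilon\}\big)\Big).\tag{6}$$
*With probability at least $1-(2J+3)\delta_0$, either LAHR aborts or $err_l\le C(\tau_l+\epsilon)$ for every label $l$.*

PROOF. Line 2 and phase $0$ each make $O(k\gamma^{-2}\ln(1/\epsilon))$ calls. For $j\ge1$ we have $\ln(1/p_j)\le3\omega_{j-1}$ and $n_j\le2k\omega/\omega_j$. Phase $j$ therefore makes $O(k\gamma^{-2}\omega\,\omega_{j-1}/\omega_j)=O(k\gamma^{-2}\omega^{1+1/J})$ calls. This proves Eq. 6.

For the errors, take $q=\lceil\ln(L/\delta_0)\rceil$ in Lemma 2. By Eqs. 1 and 3, $d/\gamma^2+q\le Cm_0\epsilon$. By Markov's inequality, $\Delta\le e\|\Delta\|_q$ except with probability $\delta_0/L$. So, except with probability $\delta_0$, line 2 aborts or every $g_l$ has error at most $C\epsilon$. In the latter case $Pa\le C\epsilon$.

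Let $\Phi_j(l)=P\ell_{p_j}(F^j,l)$, so that $\Phi_0(l)=\epsilon$. Consider phase $j$, condition on everything before it, and put $s(l)=\Phi_j(l)+\tau_l+\epsilon$.

For the analysis, define $o_l$ in advance for *all* labels, setting $o_l\equiv1$ if its run aborts. Except with probability $\delta_0$, every label whose run does not abort satisfies
$$P(o_l\ne Y(l))\le P(F^j_l=-Y(l))+C\big(p_jP(F^j_l=0)+\epsilon\big)\le Cs(l).\tag{7}$$

Condition also on all the $o_l$, which are independent of the block used for $\hat P$. A vote is now determined by a sequence of fewer than $n_j$ labels. Thus all averages that the phase might compute come from a fixed family of at most $n_jL^{n_j}+2L$ functions. Since $n_j\le2k\ln(ek)$, Eq. 3 bounds the logarithm of this number by $Cm_0\epsilon$. By Lemma 1(c), except with probability $\delta_0$, every function in the family satisfies
$$PF\le2\hat PF+C\epsilon\quad\text{and}\quad\hat PF\le2PF+C\epsilon.\tag{8}$$
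In particular, $\hat s(l)$ and $s(l)$ are within a constant factor of each other.

Suppose LAHR does not abort. Then Eq. 7 holds for each chosen label. Taking the expectation of Lemma 3 over a fresh example gives
$$\sum_iP\ell_{p_{j+1}}(\pi^i,l_i)\le C\sum_is(l_i).$$
Hence some step $i$ has $P\ell_{p_{j+1}}(\pi^i,l_i)\le Cs(l_i)$, and Eq. 8 gives $r_i\le C$. Because $r_i$ is a maximum over all labels, the vote chosen in line 3(d) satisfies $\hat P\ell_{p_{j+1}}(F^{j+1},l)\le C\hat s(l)$ for every $l$. Using Eq. 8 again,
$$\Phi_{j+1}(l)\le C\big(\Phi_j(l)+\tau_l+\epsilon\big)\quad\text{for every }l.$$

After $J+1$ phases, $\Phi_{J+1}(l)\le C(\tau_l+\epsilon)$. Since $p_{J+1}=1/(2e^2)$, we have $err_l\le2e^2\Phi_{J+1}(l)$. The failure probabilities add up to $(2J+3)\delta_0$. □

Theorem 1 treats the scheme as given. Combining it with the selection in line 1 yields our main result.

**THEOREM 2.** *Assume Eq. 1, which holds once $m\ge C(d/\gamma^2+\ln(1/\delta))/\epsilon$. With probability at least $1-\delta$, either LAHR aborts or all of the following hold:*

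*(i) $err_{hl}\le C\epsilon$;*

*(ii) $N\le CL\gamma^{-2}\ln(1/\epsilon)$;*

*(iii) if $k=k_\Psi(\epsilon)$ is affordable, then*
$$N\le\frac{Ck}{\gamma^2}\Big(\ln\frac1\epsilon+\ln^{1+1/J}\big(e\min\{k,1/\epsilon\}\big)\Big).$$

PROOF. Fix an affordable $k$ and a label $l$. As $A$ and $\psi\in\Psi_k$ vary, the indicators $I(\psi(Y_A)\ne Y(l))$ have growth function at most $L^k(2m_0+1)^{v_k}$ on $2m_0$ points, by Sauer's lemma. Apply Lemma 1(c) with $\delta'=\delta_0/L^2$ to each pair $(k,l)$, and use Eqs. 1 and 3. Except with probability $\delta_0$, any scheme selected in line 1 has loss at most $6\epsilon+C\epsilon$. The remaining blocks are independent of the scheme, so averaging Theorem 1 over the labels gives (i).

If no scheme is selected, apply Lemma 2 to every label with $q=\lceil\ln(1/\delta_0)\rceil$. By Minkowski's inequality, the average of the $L$ variables $\Delta$ has $L_q$ norm at most $C\epsilon$. Markov's inequality then gives (i), except with probability $\delta_0$.

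For (ii), each label is boosted at most once in line 1 or 2 and at most once per phase. Moreover, $\ln(1/p_j)\le C\ln(1/\epsilon)$ for all $j$.

For (iii), fix a scheme attaining $k_\Psi(\epsilon)$. By the Chernoff bound, its empirical loss exceeds $3\epsilon$ with probability at most $e^{(e-4)m_0\epsilon}\le\delta_0$. Otherwise line 1 selects a size of at most $k$, and Eq. 6 applies.

The total failure probability is at most $(2J+5)\delta_0=\delta$. □

Choosing $\epsilon$ so that Eq. 1 is an equality gives
$$err_{hl}=O\Big(\frac{d/\gamma^2+\ln(1/\delta)}m\Big),$$
whatever the label relationship is. This is optimal by the lower bound of [17], applied to $L$ identical labels. Affordability is needed only for the saving in (iii).

### 3.4 Discussion on the Limits of Efficiency

We now ask whether fewer calls could suffice. A *booster* is any randomized algorithm that receives $\mathcal X$, $\mu$, $\gamma$ and $\mathcal D$, makes at most $N$ calls to $\mathcal L$, and outputs an arbitrary predictor. It sees each returned hypothesis on all of $\mathcal X$, but it is not told $\mathcal H$ or $P$.

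Let $\gamma\le1/8$ and $\rho=4\gamma$. A *noisy copy* of $Y(l)$ equals $Y(l)$ with probability $(1+\rho)/2$, independently of everything else. Let $b_N$ be the least expected hamming loss in predicting $Y\sim\mu$ from at most $N$ noisy copies, allocated to the labels in advance.

**LEMMA 4.** *For all $\mu$, all $m,N\ge1$ and every booster, there are a distribution $P$ with label distribution $\mu$ and a $\gamma$-weak learner with $d=O(\ln(LN/\gamma))$ for which $\mathbb E\,err_{hl}\ge b_N/2$.*

PROOF. Let $\mathcal X=\{1,\dots,M\}$, and draw the label vectors $f(\boldsymbol x)\sim\mu$ independently. For each label $l$ and each $t\le Q=\lceil2N/\gamma\rceil$, let $h_{l,t}(\boldsymbol x)$ be a noisy copy of $f_l(\boldsymbol x)$ at every $\boldsymbol x$. On a call for label $l$, the learner returns the first $h_{l,t}$ with edge at least $\gamma$, and returns $f_l$ if there is none. It is $\gamma$-weak, and $d\le\log_2(L(Q+1))$. For now, let $\boldsymbol x$ be uniform on $\mathcal X$.

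Consider a hypothesis that the learner has not examined before. Its noise is independent of the current call. Its weighted correlation with $f_l$ has mean $4\gamma$ and is at most $1$, so it reaches $2\gamma$ with probability at least $2\gamma$. The expected number of distinct hypotheses examined in all calls is thus at most $N/(2\gamma)$. Returning $f_l$ requires examining $Q$ of them, so with probability at least $3/4$ this never happens.

Condition on the booster's random choices, the training points, all values of $f$ and the $h_{l,t}$ at those points, and the returned hypotheses. Suppose no $f_l$ was returned, and let $S$ be the set of returned indices $(l,t)$. Each returned index is determined by the call and by values at training points. Hence, at any other point $\boldsymbol x$, the posterior of $f(\boldsymbol x)$ is its posterior given only the copies $h_{l,t}(\boldsymbol x)$ with $(l,t)\in S$. Let $\beta_S(\boldsymbol x)$ be the Bayes hamming loss under this posterior. The booster's conditional expected loss is at least
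$$\min_{|S|\le N}\frac1M\sum_{\boldsymbol x}\beta_S(\boldsymbol x)-\frac mM.$$
For fixed $S$, the terms are independent and identically distributed with mean at least $b_N$. The number of sets $S$ does not depend on $M$. By the law of large numbers, the expected loss is at least $3b_N/4-o(1)$ as $M\to\infty$.

Finally, give $\boldsymbol x$ the probability $\mu(f(\boldsymbol x))/|f^{-1}(f(\boldsymbol x))|$. With probability $1-o(1)$, this defines a distribution whose label distribution is exactly $\mu$ and whose total variation distance from uniform is $o(1)$. As $m$ is fixed, the expected loss changes by $o(1)$. For large $M$, some realization of $f$ and the $h_{l,t}$ proves the lemma. □

Lemma 4 reduces boosting to decoding, and Theorem 3 bounds the decoding loss.

**THEOREM 3.** *Let $\gamma\le1/8$, $1\le k\le L$ and $m,N\ge1$. In each case below, every booster has the stated loss on some instance with label distribution $\mu$ and a $\gamma$-weak learner with $d=O(\ln(LN/\gamma))$.*

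*(a) For every $\mu$, if $N\le k/(32\gamma^2)$, then $\mathbb E\,err_{hl}\ge\tau^*_k/8$.*

*(b) For every $\epsilon\in(0,1/64)$, there is a $\mu$ with $\tau^*_k=0$ and all correlations $\mathbb E[Y(l)Y(l')]\ge1-64\epsilon$ such that, if $N\le k\ln(1/(64\epsilon))/(172\gamma^2)$, then $\mathbb E\,err_{hl}\ge\epsilon$.*

PROOF. (a) Let $u$ and $V$ be two labels, possibly equal, and let $Z$ be a noisy copy of $V$. Since $Z$ is binary and $\mathrm{Var}Z\ge\mathrm{Var}V$,
$$\mathrm{Var}\,\mathbb E[V\mid Z]=\frac{\rho^2(\mathrm{Var}V)^2}{\mathrm{Var}Z}\le\rho^2\,\mathrm{Var}V.$$
As $\mathbb E[u\mid V]$ is affine in $V$, it follows that $\mathrm{Var}\,\mathbb E[u\mid Z]\le\rho^2\,\mathrm{Var}\,\mathbb E[u\mid V]$. So the least squared error for $u$ does not increase if $Z$ is replaced by an observation that reveals $V$ with probability $\rho^2$ and is blank otherwise. The same holds conditionally on all other observations. We can therefore replace the noisy copies one at a time.

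For a bit with posterior probability $t$, the least squared error $4t(1-t)$ lies between $2$ and $4$ times the Bayes error $\min\{t,1-t\}$. Hence the Bayes hamming loss before the replacement is at least half of the loss after it.

The set of revealed labels is independent of $Y$ and has expected size at most $\rho^2N\le k/2$. With probability at least $1/2$ its size is at most $k$, and the loss is then at least $\tau^*_k$. Thus $b_N\ge\tau^*_k/4$, and Lemma 4 applies.

(b) Split the labels into $k$ groups, each of size at least $L/(2k)$. The labels in a group are equal. The groups independently take the value $+1$ with probability $p=16\epsilon$. Then $\tau_k^*=0$, and all correlations are at least $(1-2p)^2\ge1-64\epsilon$.

At least $k/2$ groups receive $T\le2N/k$ copies. For such a group, let $Q_+$ and $Q_-$ be the distributions of its copies given its value, and let $\Lambda=Q_+/Q_-$. Since $\rho\le1/2$,
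$$\mathbb E_{Q_+}\Lambda=\Big(\frac{1+3\rho^2}{1-\rho^2}\Big)^T\le e^{86\gamma^2T}\le\frac1{4p}.$$
By Markov's inequality, the Bayes error of the group is
$$\sum\min\{pQ_+,(1-p)Q_-\}\ge p\,Q_+\big(\Lambda\le1/(2p)\big)\ge p/2.$$
These groups contain at least a quarter of the labels. Thus $b_N\ge p/8=2\epsilon$, and Lemma 4 applies. □

By part (a), expected loss $\epsilon$ requires at least $(k(8\epsilon)-1)/(32\gamma^2)$ calls for every $\mu$, however many examples are available. By Theorem 2 with all reuse functions allowed, loss $O(\epsilon)$ needs at most $Ck(\epsilon)\gamma^{-2}\ln^{1+1/J}(1/\epsilon)$ calls once $k(\epsilon)$ is affordable. The landmark number therefore determines the cost of boosting up to this logarithmic factor and a constant factor in the loss.

By part (b), the term $k\gamma^{-2}\ln(1/\epsilon)$ is necessary in the worst case. When $k$ is affordable and $\ln(1/\epsilon)\ge\ln^{1+1/J}(ek)$, the numbers of examples and of calls in Theorem 2 are thus both worst-case optimal up to constants. Taking $k=L$ shows that even a smallest pairwise correlation of $1-64\epsilon$ does not by itself reduce the order of the number of calls.

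## 4. COMPARISONS

Our comparisons are analytical. Section 4.1 sets the bounds side by side, Section 4.2 gives examples of small landmark numbers, and Section 4.3 discusses running time.

### 4.1 Comparison Results

Table 1 lists sufficient resources for hamming loss $O(\epsilon)$ at constant confidence. For plain landmark reuse, the scheme is given and each landmark is learned to error $\epsilon/k$. For LAHR, $k=k_\Psi(\epsilon)$ is assumed affordable.

**Table 1: Upper bounds, with constants omitted**

| Approach | Examples | Base hypotheses |
|---|---|---|
| MAHR, as stated in [14] | $\tilde O\big((d/(\epsilon'\gamma^2)+L)/\epsilon^2\big)$ | $L/(\epsilon'\gamma^2)$ |
| AdaBoost per label [11] | $d\ln(1/\epsilon)/(\gamma^2\epsilon)$ | $L\gamma^{-2}\ln m$ |
| Majority of five per label [12] | $d/(\gamma^2\epsilon)$ | $L\gamma^{-2}\ln m$ |
| Plain landmark reuse, with [12] | $kd/(\gamma^2\epsilon)$ | $k\gamma^{-2}\ln m$ |
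| **LAHR** | $d/(\gamma^2\epsilon)$ | $k\gamma^{-2}\ln^{1+1/J}(1/\epsilon)$ |

Note that Theorem 2 concerns a new algorithm. It is not a sharper analysis of MAHR itself.

### 4.2 Label Relationships Captured

The landmark number can be bounded through the correlation matrix $\kappa(l,l')=\mathbb E[Y(l)Y(l')]$, the population form of the correlation in [14]. It can also be bounded with no assumed label relationship at all.

**PROPOSITION 1.** *(a) Let $\lambda_1\ge\dots\ge\lambda_L$ be the eigenvalues of $\kappa$, and let $\Psi$ consist of signs of linear combinations. If $1\le r\le L/2$ and $\sum_{i>r}\lambda_i\le\epsilon L/2$, then $k_\Psi(\epsilon)\le2r$.*

*(b) Suppose $\mathcal L$ is $\gamma$-weak on every finite set of examples from the support of $P$, and $\mathcal H$ has dual VC-dimension $d^*\ge1$. Then $k(\epsilon)=O(d^*/(\gamma^2\epsilon))$, regardless of $L$.*

PROOF. (a) By [9], every real matrix with at least $2r$ columns has $2r$ columns whose span approximates it with squared Frobenius error at most $(2r+1)/(r+1)\le2$ times that of its best rank-$r$ approximation. Apply this to the matrix with rows $\sqrt{\mu(y)}\,y$. It gives linear predictors from $2r$ labels with total squared error at most $2\sum_{i>r}\lambda_i\le\epsilon L$. Each wrong sign costs squared error at least $1$.

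(b) View the support of $\mu$ as a class of functions on $\{1,\dots,L\}$, and suppose it shatters $s$ labels. For each pattern $\sigma\in\{\pm1\}^s$, pick an example $\boldsymbol x_\sigma$ showing that pattern. By the minimax theorem, the $i$-th of these labels has a random hypothesis $h_i\in\mathcal H$ with $\sigma_i\mathbb Eh_i(\boldsymbol x_\sigma)\ge2\gamma$ for all $\sigma$. Average over $\sigma$ and apply Lemma 1(a) to the dual class:
$$2\gamma s\le\mathbb E\sup_{\boldsymbol x}\sum_i\sigma_ih_i(\boldsymbol x)\le C\sqrt{d^*s}.$$
So the class has VC-dimension $s\le Cd^*/\gamma^2$.

By [10], there is a rule that predicts any member of the class at a uniformly random label, from its values at $k$ independent uniformly random labels, with error at most $2s/(k+1)$. Averaging over $Y$ and fixing the best $k$ labels gives $\tau^*_k\le2s/(k+1)$. □

For a relationship that $\kappa$ cannot see, let the labels be all $L=2^k-1$ nonempty parities of $k$ fair bits. Then $\kappa$ is the identity, and one wrong landmark corrupts about half of the labels. Yet parities form a reuse class with $v_k=k$. Once $k$ is affordable, LAHR attains the optimal rate with $O(\gamma^{-2}\ln L\,\ln^{1+1/J}(1/\epsilon))$ base hypotheses.

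### 4.3 Time Cost

Our bounds count examples and calls. Line 1 may search through $\binom Lk$ landmark sets, and each vote sums over $2^k$ candidates. We make no claim of polynomial running time when $k$ is large.

## 5. CONCLUSION

In this paper, we proposed LAHR, a reuse approach with the optimal generalization hamming loss, whose number of base hypotheses is governed by the landmark number instead of the number of labels. Its central device is an abstaining vote, which lets a few cheaply trained labels stop landmark errors from spreading. The lower bounds show that the count is nearly optimal for every label distribution, once the VC-dimension is allowed to be logarithmic in $LN/\gamma$.

Three questions remain open: whether the exponent $1+1/J$ can be lowered to $1$, whether a finer parameter can remove the logarithmic gap for individual label distributions, and when LAHR can be implemented in polynomial time.
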